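# Sharp polynomial rates for Gibbs samplers on regions with continuous or Hölder boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for the uniform distribution on a bounded connected open set $R\subseteq\mathbf R^d$, $d\ge2$. If $R$ lies locally on one side of the graph of a continuous function, then from almost every starting point the total variation distance to stationarity after $n$ steps is $o(n^{-1/(2d-2)})$, whatever the modulus of continuity. If the graphs are $\beta$-Hölder with $0<\beta<1$, it is $O(n^{-\gamma})$ with $\gamma=(\beta+\frac1{d-1})/(2-2\beta)$. In every dimension, neither rate can be improved for its class. We also obtain the optimal rate for bounded star-shaped regions.

## 1. Introduction

This paper determines the worst-case convergence rate of the Gibbs sampler on a bounded region, in terms of the Hölder exponent of its boundary. We shall see that mere continuity of the boundary forces a polynomial rate from almost every starting point, with an exponent that depends only on the dimension.

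Roberts and Rosenthal (1998) showed that the smoothness of the boundary matters. They proved that the random-scan sampler is uniformly ergodic when the boundary is $C^2$, that it remains geometrically ergodic when a planar region has finitely many triangular corners, and that a cusp can destroy geometric ergodicity. At the other extreme, Bélisle (1998) showed that on a general bounded connected open set convergence can be arbitrarily slow.

Much of the later work concerns convex bodies; see Narayanan and Srivastava (2022), Laddha and Vempala (2023) and Kook and Vempala (2026). The method of the last paper also gives a spectral gap on Lipschitz regions (see the end of Section 2). Below Lipschitz regularity, Andrieu and Power (2026) recently found the optimal weak Poincaré exponent for a planar cusp example of Roberts and Rosenthal. We know of no earlier rate valid for all Hölder regions, or for all regions with continuous boundary.

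We now fix definitions. Throughout, $d\ge2$, and a *region* is a bounded connected open subset of $\mathbf R^d$. An *$i$-line* is a line parallel to the $i$th axis. Given a distribution $\pi$ with a Lebesgue density, let $P_i$ be the kernel which redraws the $i$th coordinate from its conditional distribution. When $\pi$ is uniform on $R$, this is a uniform draw from the whole intersection of $R$ with the current $i$-line, which may be disconnected. We write $K$ for either the *random-scan* sampler $P=d^{-1}\sum_iP_i$ or the *deterministic-scan* sampler $P_1\cdots P_d$.

We measure convergence by the total variation distance $\|K^n(x,\cdot)-\pi\|$ and by

$$\rho_n=\sup_\mu\frac{\|\mu K^n-\pi\|}{\|d\mu/d\pi\|_\infty},$$

where $\mu$ ranges over distributions with a bounded density with respect to $\pi$.

A region is *of class $C^\beta$* if near each boundary point, in suitable orthonormal coordinates $(z,s)\in\mathbf R^{d-1}\times\mathbf R$, it is given by $s>\varphi(z)$. Here $\varphi$ is continuous if $\beta=0$, and $\beta$-Hölder if $0<\beta\le1$. These coordinates need have no relation to the sampler's axes. For $0\le\beta<1$, put

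$$\gamma_\beta=\frac{\beta+1/(d-1)}{2(1-\beta)}.$$

We shall prove that on every region of class $C^\beta$, both $\rho_n$ and, for almost every $x$, $\|K^n(x,\cdot)-\pi\|$ are $O(n^{-\gamma_\beta})$. When $\beta=0$ they are $o(n^{-\gamma_0})$ (Section 2). The proof does not follow the chain out of each thin part of $R$, since those parts may be arbitrarily thin. Instead, we slide a nearly invariant set into the interior and sort its points by the last time at which they belong to it. Each of the resulting layers has small coordinate projections, and hence very small volume.

The same idea gives the rate $O(n^{-\gamma_0})$ on every star-shaped region. It also gives a polynomial bound on $\rho_n$ for every bounded density which is nonincreasing along rays from a point, is bounded away from zero near that point, and has a finite moment of some positive order (Section 3).

Finally, we show that no rate $o(n^{-\gamma_\beta})$ holds for all regions of class $C^\beta$, and that no rate $o(n^{-\gamma_0})$ holds for all star-shaped regions (Section 4). For $d\ge3$ the examples have many spikes, whose tips are positioned using the Chinese remainder theorem. It follows that $\beta=(2d-3)/(3d-3)$ is the critical smoothness for guaranteeing that random-scan averages of bounded functions have finite asymptotic variance.

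Below, $|A|$ is Lebesgue measure, $x_{-i}$ is $x$ with its $i$th coordinate deleted, and $\|\cdot\|_2$ is the norm of $L^2(\pi)$. Cubes are parallel to the sampler's axes. Positive constants $c,C$ may change from line to line.

## 2. Polynomial ergodicity

In this section we prove the upper bound for regions of class $C^\beta$. Each $P_i$ is an orthogonal projection of $L^2(\pi)$. We write

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac1d\sum_i\|f-P_if\|_2^2,\qquad F(A)=\mathcal E(\mathbf 1_A)=\int_AP(x,A^c)\,\pi(dx).$$

Our first lemma reduces the problem to an isoperimetric inequality. It uses standard methods, namely weak Poincaré and Cheeger inequalities [Röckner and Wang (2001), Andrieu, Lee, Power and Wang (2026)] and regeneration [Nummelin (1984)].

**Lemma 1.** *Let $\gamma>0$. Suppose that for all real $N\ge N_0$ and all Borel sets $A$,*

$$\min\{\pi(A),\pi(A^c)\}\le C_0NF(A)+\theta N^{-2\gamma}.\tag{1}$$

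*Then the following hold for either scan, with $C$ independent of $\theta$ and $N_0$.*

(a) *$\limsup_n n^\gamma\rho_n\le C\theta$.*

(b) *If the density of $\pi$ vanishes off a region and lies between two positive constants on it, then $\limsup_n n^\gamma\|K^n(x,\cdot)-\pi\|\le C\theta$ for $\pi$-almost every $x$.*

**Proof.** Let $0\le g\le1$ with $\pi(g>0)\le1/2$, and let $(X,Y)$ be one stationary step of $P$. By Cauchy–Schwarz,

$$\int_0^1F(\{g^2>u\})\,du=\tfrac12\mathbf E|g(X)^2-g(Y)^2|\le\sqrt{2\mathcal E(g)}\,\|g\|_2 .$$

Integrating (1) over these level sets therefore gives $\|g\|_2^2\le2C_0^2N^2\mathcal E(g)+2\theta N^{-2\gamma}$. If $0\le f\le1$ has median $m$, we apply this to $(f-m)_+$ and $(f-m)_-$ to obtain

$$\operatorname{Var}f\le2C_0^2N^2\mathcal E(f)+4\theta N^{-2\gamma}.$$

Next, $\mathcal E(f)\le d(\|f\|_2^2-\|Kf\|_2^2)$. For the random scan this follows from $P^2\le P$. For the deterministic scan, let $f=f_0,f_1,\dots,f_d=Kf$ be the successive projections. Then $\|f\|_2^2-\|Kf\|_2^2=\sum_k\|f_k-f_{k-1}\|_2^2$, and $\|f-P_if\|_2\le\|f-f_k\|_2$ when $f_k$ is in the range of $P_i$. The claim follows by Cauchy–Schwarz. Thus

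$$\operatorname{Var}f\le C_1N^2\big(\|f\|_2^2-\|Kf\|_2^2\big)+4\theta N^{-2\gamma},\qquad0\le f\le1,\tag{2}$$

and the same holds for the adjoint $K^*$.

The nonincreasing sequence $V_n=\operatorname{Var}K^nf\le1$ therefore satisfies

$$V_n\le C_1N^2(V_n-V_{n+1})+4\theta N^{-2\gamma}.\tag{3}$$

Iterating with a fixed large $N$ gives $V_{2n}\le e^{-n/(C_1N^2)}V_n+4\theta N^{-2\gamma}$. Choosing $C_1N^2=n/(\gamma+1)$, we find for large $n$ that

$$(2n)^\gamma V_{2n}\le\tfrac12n^\gamma V_n+C\theta .$$

Hence $\limsup_n n^\gamma\sup_fV_n\le C\theta$, and likewise for $K^*$. If $h=d\mu/d\pi$, then $\mu K^{2n}f-\pi f=\operatorname{Cov}(K^{*n}h,K^nf)$. This proves (a).

For (b), let $Q$ be a cube in the region and let $\nu=\pi(\cdot\mid Q)$. As in Lemma 1 of Roberts and Rosenthal (1998), there is $\varepsilon>0$ such that $K^d(x,\cdot)$ and $K^{*d}(x,\cdot)$ both dominate $\varepsilon\nu$ for $x\in Q$. So $H=K^d-\varepsilon\mathbf 1_Q\otimes\nu$ and its adjoint are sub-Markov kernels. For $f\ge0$ we have

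$$\|Hf\|_2^2\le\|Kf\|_2^2-\varepsilon^2\pi(Q)\nu(f)^2,\qquad\|f\|_2^2\le C\big(\operatorname{Var}f+\nu(f)^2\big).$$

By (2), the sequences $\|H^n1\|_2^2$ and $\|H^{*n}1\|_2^2$ satisfy (3) with other constants. Hence $\pi H^n1=O(n^{-\gamma})$.

Since $\pi H=\pi-\varepsilon\pi(Q)\nu$, it follows that

$$\pi H^n=\varepsilon\pi(Q)\sum_{k\ge n}\nu H^k,\qquad n\ge0.\tag{4}$$

By monotonicity, $\nu H^n1=O(n^{-\gamma-1})$. The function $\sum_j2^{j\gamma}H^{2^j}1$ thus has finite integral against each $\nu H^k$. By (4) with $n=0$, it is finite $\pi$-almost everywhere. So $H^n1(x)=o(n^{-\gamma})$ for almost every $x$.

Finally, $K^{dn}(x,\cdot)-H^n(x,\cdot)$ is a nonnegative combination of the measures $\nu K^{dk}$, $k\ge0$. Therefore

$$\|K^{2dn}(x,\cdot)-\pi\|\le H^n1(x)+\|\nu K^{dn}-\pi\|,$$

and (b) follows from (a). □

We now put (1) in geometric form. A *system* in a Borel set $R$ consists of a Borel set $A\subseteq R$ and Borel sets $B_1,\dots,B_d$, where $B_i$ is a union of $i$-lines. Its *defect set* is

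$$E=\{x\in R:\ \mathbf 1_A(x)\ne\mathbf 1_{B_i}(x)\text{ for some }i\}.$$

Complementing $A$ and all the $B_i$ leaves $E$ unchanged.

Given $A$, we may take $B_i$ to be the union of the $i$-lines on which $P_i\mathbf 1_A>1/2$. Since $\min(u,1-u)\le2u(1-u)$, this *majority system* satisfies

$$\pi(E)\le2dF(A).\tag{5}$$

The next lemma deals with the interior of $R$.

**Lemma 2.** *Consider a system in $R$ with defect set $E$.*

(a) *For every cube $Q\subseteq R$, $\ \min\{|Q\cap A|,|Q\setminus A|\}\le(d+1)|E\cap Q|$.*

(b) *If $R$ is a region and $D\subseteq R$ is compact, then $\min\{|D\cap A|,|D\setminus A|\}\le C|E|$, where $C$ depends only on $D$ and $R$.*

(c) *Let $w\in\mathbf R^d$ and $h=|w|_\infty>0$. The set of $x$ such that $x+[-2h,2h]^d\subseteq R$ and $\mathbf 1_A(x)\ne\mathbf 1_A(x+w)$ has measure at most $C|E|$, where $C$ depends only on $d$.*

**Proof.** (a) Let $X,Y$ be independent and uniform on $Q$. Change $X$ into $Y$ one coordinate at a time. Each of the $d+1$ points visited is uniform on $Q$, and if none lies in $E$ then $\mathbf 1_A(X)=\mathbf 1_A(Y)$. Thus $2|Q\cap A|\,|Q\setminus A|\le(d+1)|E\cap Q|\,|Q|$, which implies (a).

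(b) Cover $D$ by finitely many open cubes in $R$ whose union is connected. On each, choose a majority value of $\mathbf 1_A$. If these values agree, sum (a) over the cubes. Otherwise two overlapping cubes $Q,Q'$ have different values, and (a) gives $|Q\cap Q'|\le2(d+1)|E|$. Then $|E|\ge c$, and (b) is trivial.

(c) Use a grid of mesh $h$. For $x$ as described, the concentric triple of its grid cell lies in $R$ and contains both $x$ and $x+w$. One of these two points has the minority value of $\mathbf 1_A$ in that triple. The triples overlap at most $3^d$ times, so (c) follows from (a). □

The main step is the following estimate, which involves no regularity of the boundary. We use the inequality of Loomis and Whitney (1949): if $S$ is Borel and its $d$ projections onto coordinate hyperplanes are contained in Borel sets $S_1,\dots,S_d$, then $|S|^{d-1}\le\prod_i|S_i|$. Laddha and Vempala (2023) used this inequality to study Gibbs moves within a cube.

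**Lemma 3.** *Let $v$ be a unit vector parallel to no coordinate axis, let $\sigma>0$, and put $Tx=x+\sigma v$. Let $\Omega$ be a Borel set with $T\Omega\subseteq\Omega$, lying within distance $1$ of a line parallel to $v$. Consider a system in $\Omega$ with $|A|<\infty$ and defect set $E$. For an integer $N\ge1$, let*

$$I=\{x\in\Omega:\ T^kx\in E\text{ for some }0\le k\le2N,\ \text{ or }\ T^kx\in A\text{ for some }N\le k\le2N\}.$$

*Then $|A|\le C\big(|I|+N\sigma^{d/(d-1)}\big)$, where $C$ depends only on $d$.*

**Proof.** Identify $i$-lines with points $y\in\mathbf R^{d-1}$, and let $\ell_i(y)$ be the length of $\Omega\cap y$. This is finite, and $\ell_i(Ty)\ge\ell_i(y)$.

Call $y$ *active* if it belongs to $B_i$ while none of $T^Ny,\dots,T^{2N}y$ does. Its *index* is then the largest $k<N$ for which $T^ky$ belongs to $B_i$. If $x\in\Omega\setminus I$, then for each $i$ we have $x\in A$ exactly when the $i$-line through $x$ is active. In that case all $d$ lines through $x$ have the same index.

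Put $I^+=I\cup T^NI$. On an active line, every point of $\Omega\setminus I^+$ lies in $A$. No such point lies in $T^N\Omega$, because $A\cap T^N\Omega\subseteq T^NI$. Call an active line *good* if $I^+$ meets it in length less than $\ell_i(y)/2$. A good line therefore satisfies

$$\ell_i(T^{-N}y)<\tfrac12\ell_i(y),\tag{6}$$

and more than half of its length in $\Omega$ lies in $A$. The active $i$-lines which are not good cover a part of $\Omega$ of volume at most $2|I^+|\le4|I|$.

Let $G_{ik}$ be the set of good $i$-lines of index $k$. Let $A_k$ be the set of $x\in A$ whose $i$-line belongs to $G_{ik}$ for every $i$, and put $M_k=\sum_i\int_{G_{ik}}\ell_i$. We have shown that

$$|A|\le(4d+1)|I|+\sum_{k<N}|A_k|,\qquad\sum_{k<N}M_k\le2d|A|.\tag{7}$$

We claim that for every $\lambda>0$,

$$\big|\{y\in G_{ik}:\lambda\le\ell_i(y)<2\lambda\}\big|\le C\sigma.\tag{8}$$

Indeed, suppose that both $y$ and $T^jy$ belong to this set, with $j\ge1$. If $j<N$, then $T^{j+k}y$ belongs to $B_i$ and $k<j+k<2N$. This is impossible, since $y$ is active with index $k$. If $j\ge N$, then (6) gives

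$$\ell_i(y)\le\ell_i(T^{j-N}y)<\tfrac12\ell_i(T^jy)<\lambda,$$

which is also impossible. So the set in (8) meets each orbit of $T$ at most once. It lies within distance $1$ of a line in $\mathbf R^{d-1}$ parallel to $v_{-i}\neq0$, and $T$ acts there as translation by $\sigma v_{-i}$. A fundamental domain has measure at most $C\sigma$, which proves (8).

Now take $\lambda=\sigma^{1/(d-1)}$. Summing (8) over dyadic ranges shows that the lines of $G_{ik}$ with $\ell_i<\lambda$ cover a part of $\Omega$ of volume at most $C\sigma\lambda$. By (8) and Markov's inequality, the remaining lines have measure at most

$$\sum_{m\ge0}\min\Big\{C\sigma,\frac{M_k}{2^m\lambda}\Big\}\le C\sigma\Big(\frac{M_k}{\sigma\lambda}\Big)^{\vartheta},\qquad\vartheta=\frac{d-1}{2d},$$

where we used $\min(a,b)\le a^{1-\vartheta}b^\vartheta$. Since $\sigma^{d/(d-1)}=\sigma\lambda$, the Loomis–Whitney inequality gives

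$$|A_k|\le C\sigma\lambda+C\sqrt{\sigma\lambda M_k}.$$

By (7) and Cauchy–Schwarz, $|A|\le C|I|+CN\sigma\lambda+C\sqrt{N\sigma\lambda|A|}$. The last term is at most $|A|/2+CN\sigma\lambda$, and the lemma follows. □

We can now combine the interior and boundary estimates.

**Proposition 4.** *Let $R$ be a region of class $C^\beta$, $0\le\beta<1$. There are constants $C,\theta,N_0$ such that every system in $R$ satisfies*

$$\min\{|A|,|R\setminus A|\}\le CN|E|+\theta N^{-2\gamma_\beta},\qquad N\ge N_0.$$

*If $\beta=0$, then $\theta$ can be made arbitrarily small by increasing $N_0$, without changing $C$.*

**Proof.** By rounding up, it suffices to treat integers $N$. Center coordinates $(z,s)$ at a boundary point, and let $v$ be the unit vector in the $s$ direction. Choose $h\le1$, and then $r\le h$, so small that:

- $R$ is given by $s>\varphi(z)$ on $\{|z|<2r,\ |s|<2h\}$, and $|\varphi|<h/4$ there;
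- along any coordinate line not parallel to $v$, $s$ varies by less than $h/2$ within $\{|z|<r\}$.

Finitely many of the sets $U=\{|z|<r,\ |s|<h/2\}$ cover $\partial R$. Let $D$ consist of the part of $R$ which they do not cover, together with the corresponding slabs $\{|z|\le r,\ h/2\le s\le3h/2\}$. This is a compact subset of $R$. By Lemma 2(b), after complementing the system if necessary, $|A\cap D|\le C|E|$. It remains to bound $|A\cap U|$ for each $U$.

If $v$ is parallel to the $i$th axis, then $B_i$ has the same volume in $U$ as in its slab. So $|A\cap U|\le2|E|+|A\cap D|\le C|E|$, and we are done.

Otherwise put $\Omega=\{|z|<r,\ s>\varphi(z)\}$ and $A'=A\cap U$. Let $B_i'$ be the union of the lines of $B_i$ which meet $U$. This is a system in $\Omega$, with defect set $E'$, say. On $U$ the sets $E'$ and $E$ agree. A point of $E'\setminus U$ lies in some $B_i'$, so it has $h/2\le s<h$ and belongs to $B_i\cap D$. Hence $E'\subseteq E\cup(A\cap D)$, and $|E'|\le C|E|$.

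By local uniform continuity of $\varphi$, there is a nondecreasing function $\eta$ with $0<\eta(u)\le u/4$ such that

$$x+uv+[-2\eta(u),2\eta(u)]^d\subseteq R,\qquad x\in R\cap U,\quad0<u\le h.$$

If $\beta>0$ we take $\eta(u)=cu^{1/\beta}$.

Let $0<t\le h/4$, and suppose that $\sigma=t/N\le\eta(t)$. Starting from $u=t$, increase $u$ by $\sigma$ exactly $N$ times. Then repeatedly replace $u$ by $u+\eta(u)$, until $u\ge3h/4$. Let $J(t)$ be the number of steps in this second stage. The final value $u_*$ is less than $h$, and $x+u_*v\in D$ for all $x\in R\cap U$.

Suppose that $x\in\Omega$ and $x+k\sigma v\in A'$ for some $N\le k\le2N$. Then $x\in R\cap U$. Moreover, either $x+u_*v\in A\cap D$, or $\mathbf 1_A(x+uv)$ changes at one of the $N+J(t)$ steps. By Lemma 2(c), each step accounts for a set of $x$ of measure at most $C|E|$. Thus the set $I$ of Lemma 3 has measure at most $C(N+J(t))|E|$, and that lemma gives

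$$|A\cap U|\le C\big(N+J(t)\big)|E|+Ct^{d/(d-1)}N^{-1/(d-1)},\tag{9}$$

with $C$ independent of $t$ and $N$.

If $\beta=0$, fix any small $t$. For all large $N$ we have $t/N\le\eta(t)$ and $J(t)\le N$, so (9) is the required bound.

If $\beta>0$, summing over dyadic ranges of $u$ gives $J(t)\le Ct^{1-1/\beta}$. Choose $t$ so that $t/\eta(t)=N$. Then $J(t)\le CN$, and $t$ is a constant times $N^{-\beta/(1-\beta)}$. The last term of (9) becomes $CN^{-2\gamma_\beta}$. □

Applying Proposition 4 to the majority system, and then using (5) and Lemma 1, we obtain our first main result.

**Theorem 5.** *Let $R\subseteq\mathbf R^d$ be a region of class $C^\beta$, $0\le\beta<1$. Let $\pi$ be the uniform distribution on $R$, or any distribution on $R$ whose density lies between two positive constants. Then, for either scan and almost every $x\in R$,*

$$\rho_n=O(n^{-\gamma_\beta})\qquad\text{and}\qquad\|K^n(x,\cdot)-\pi\|=O(n^{-\gamma_\beta}).$$

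*If $\beta=0$, both quantities are $o(n^{-1/(2d-2)})$.*

**Remarks.**

1. For the uniform distribution on a Lipschitz region ($\beta=1$), $P$ has a spectral gap. This is the argument of Kook and Vempala (2026, Proposition 2.2), in dual form. For $\psi\in C_c^\infty(R)$ we have $\int(P_if)\,\partial_i\psi=0$, so $\|\partial_if\|_{H^{-1}(R)}\le C\|f-P_if\|_2$. The gap follows from the inequality $\|f-\pi f\|_2\le C\sum_i\|\partial_if\|_{H^{-1}(R)}$ of Nečas (1966), valid on Lipschitz regions.

2. The cusp $\{0<x<1,\ x<y<x+x^\alpha\}$, $\alpha>1$, is (up to a scaling of $y$) the example in Proposition 12 of Roberts and Rosenthal (1998). Replacing $x$ by $x+x^\alpha/2$ preserves coordinate lines, changes the density by a bounded factor, and produces a region of class $C^{1/\alpha}$. So Theorem 5 gives the exponent $(\alpha+1)/(2\alpha-2)$ for that example.

## 3. Unimodal densities

In this section we use dilations in place of translations. No continuity is required of the density or of the boundary of its support.

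**Theorem 6.** *Let $\pi$ have a bounded density $p$ on $\mathbf R^d$ which is bounded away from zero near the origin and satisfies $p(ux)\ge p(x)$ for all $x$ and all $0<u\le1$. Then the following hold for either scan.*

(a) *If $p$ has bounded support, then $\rho_n=O(n^{-1/(2d-2)})$.*

(b) *If $\int|x|^qp(x)\,dx<\infty$ for some $q>0$, then $\rho_n=O(n^{-\gamma})$ with $\gamma=q/\big((2d-2)q+4d^2\big)$.*

(c) *If $\pi$ is uniform on a region which is star-shaped about one of its points, then also $\|K^n(x,\cdot)-\pi\|=O(n^{-1/(2d-2)})$ for $\pi$-almost every $x$.*

**Proof.** By scaling, assume that $p\ge c$ on $Q=[-1,1]^d$. Let $R=\{p>0\}$, and consider the majority system of a set $A\subseteq R$. By Lemma 2(a), after complementing if necessary, $|A\cap Q|\le C\pi(E)$. Hence also $|B_i\cap Q|\le C\pi(E)$.

Fix $L\ge2$ and an integer $N\ge1$. Let $B_i'$ be the union of the lines of $B_i$ which meet $LQ$ and miss $Q$. The lines of $B_i$ which meet $Q$ occupy volume $L|B_i\cap Q|$ in $LQ$. So the set $E'$ of points of $R\cap LQ$ at which $\mathbf 1_A$ differs from some $\mathbf 1_{B_i'}$ satisfies $\pi(E')\le CL\pi(E)$.

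Put $Tx=L^{-1/N}x$. By the monotonicity of $p$,

$$\pi(T^{-k}E')\le L^d\pi(E')\le CL^{d+1}\pi(E),\qquad0\le k\le N.$$

Let $W_i$ be the set of lines $y$ of $B_i'$ such that no $T^ky$, $k\ge1$, belongs to $B_i'$. The sets $T^kW_i$, $k\ge0$, are disjoint subsets of $[-L,L]^{d-1}$. Summing their measures gives

$$|W_i|\le(2L)^{d-1}\big(1-L^{-(d-1)/N}\big)\le CL^{d-1}(\log L)/N.$$

By the Loomis–Whitney inequality, the set $W=\{x:x_{-i}\in W_i\text{ for all }i\}$ has measure at most $CL^{d+1}N^{-d/(d-1)}$.

Now let $x\in A\cap LQ$ be such that none of $x,Tx,\dots,T^Nx$ lies in $E'$. Let $k\le N$ be the largest index with $T^kx\in A$. Since $T^mx\in Q$ for all $m\ge N$, we have $T^kx\in W$. Such points $x$ therefore have $\pi$-measure at most $CNL^d|W|$. Using (5), we conclude that

$$\min\{\pi(A),\pi(A^c)\}\le CL^{d+1}NF(A)+CL^{2d+1}N^{-1/(d-1)}+\pi(|x|_\infty>L).$$

For (a) and (c), fix $L$ so that the last term vanishes, and apply Lemma 1.

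For (b), take $N=\lceil L^{(d-1)(q+2d+1)}\rceil$. The right side is then at most $CL^{(d-1)q+2d^2}F(A)+CL^{-q}$. This is (1), with $L^{(d-1)q+2d^2}$ in the role of $N$. □

## 4. Optimality of the rates

In this section we show that the rates in Theorem 5 and Theorem 6(c) cannot be improved.

The construction is guided by the following heuristic. A tilted spike of length $t$ and width $\delta$ holds the chain for about $(t/\delta)^2$ steps, and has volume about $t\delta^{d-1}$. The proof of Proposition 4 allows a trapped volume of $t\delta^{1/(d-1)}$. We therefore need about $\delta^{-d(d-2)/(d-1)}$ spikes, arranged so that jumping between them does not help the chain to escape.

The spikes will be parallel to $\mathbf e=(1,\dots,1)$. We write

$$[x]=\max_jx_j-\min_jx_j,\qquad[x]_i=\max_{j\ne i}x_j-\min_{j\ne i}x_j,\qquad\bar x=\frac1d\sum_jx_j .$$

The first two are seminorms which vanish at $\mathbf e$.

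The tips will be given by digit expansions. Let $d\ge3$, and let $m\equiv1\pmod{(d-1)!}$ be large. The numbers $m_j=m+(j-1)(d-1)!$, $1\le j<d$, are pairwise coprime. Put $b=m_1\cdots m_{d-1}$ and

$$\mathcal D=\{u\in\mathbf Z^d:\ 0\le u_j<b\text{ and }m_j\mid u_j\text{ for }j<d,\quad0\le u_d<m^{d-2}\}.$$

Then $\#\mathcal D\ge m^{d(d-2)}$.

**Lemma 7.** *For all large $m$ as above, there is $\mathcal D^*\subseteq\mathcal D$ with $\#\mathcal D^*\ge c_0\#\mathcal D$, where $c_0>0$ depends only on $d$, such that the following hold. Let $u,u'\in\mathcal D$, $y\in\mathbf Z^d$, $1\le i\le d$ and $w=by+u'-u$.*

(a) *If $[w]_i=0$, then $u_{-i}=u'_{-i}$ and $[y]_i=0$.*

(b) *If $u\in\mathcal D^*$ and $[w]_i\le2$, then $[y]_i=0$.*

**Proof.** (a) Let $g$ be the common value of the $w_j$, $j\ne i$. It is divisible by $m_j$ for each $j\notin\{i,d\}$. If $i=d$, it follows that $b\mid g$. If $i<d$, then $b/m_i$ divides $g=w_d$, and hence divides $u'_d-u_d$. Since $|u'_d-u_d|<m^{d-2}\le b/m_i$, we get $u'_d=u_d$, and again $b\mid g$. Thus $u'_j\equiv u_j\pmod b$ for all $j\ne i$, which gives (a).

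(b) Let $\Gamma$ be the set of integers $g$ such that each $m_j$ divides one of $g,g+1,g+2$. By the Chinese remainder theorem, $\Gamma$ consists of at most $3^{d-1}$ residue classes modulo $b$. So for large $m$ there is an interval $J\subseteq[b/4,3b/4]$ of length $3^{-d}b$ such that $J+[0,2]$ misses $-\Gamma$. Let $\mathcal D^*$ be the set of $u\in\mathcal D$ with $u_j\in J$ for all $j<d$. Since $b/m_j\ge m$, it contains at least a fixed positive fraction of $\mathcal D$.

If $i<d$, then for $j\notin\{i,d\}$ we have $b|y_j-y_d|\le2+3b/4+b/m<b$. So $[y]_i=0$.

If $i=d$, write $w_j=g+h_j$ with $h_j\in\{0,1,2\}$ for $j<d$. Then $g\in\Gamma$ and $y_j=\lfloor(g+h_j+u_j)/b\rfloor$. The interval $g+J+[0,2]$ contains no multiple of $b$, so these integers $y_j$ are all equal. □

**Lemma 8.** *Let $d\ge3$ and $\alpha>1$. There is $c>0$ such that, for a sequence of values of $\delta$ tending to $0$, there is a finite set $Z\subseteq[0,1]^d$ with $\#Z\ge c\,\delta^{-d(d-2)/(d-1)}$ and*

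$$[p-q]_i\ge\max\{\delta,\ c|p_{-i}-q_{-i}|_\infty^\alpha\}$$

*whenever $p,q\in Z$ and $p_{-i}\ne q_{-i}$.*

**Proof.** For $k\ge1$, apply Lemma 7 with $m=m(k)=1+(d-1)!\,(k+k_0)^2$, where $k_0$ is a large constant. Call the resulting objects $b_k$, $\mathcal D_k$ and $\mathcal D_k^*$. Put $\varepsilon_0=1$ and $\varepsilon_k=(b_1\cdots b_k)^{-1}$. Let $r_k=r_0+\lceil\sqrt k\,\rceil$, with $r_0$ so large that $\sum_k(1-c_0)^{r_k}\le1/2$.

Fix $n$ and let $\delta=\varepsilon_n$. Let $Z$ consist of the points

$$p=\sum_{k=1}^n\varepsilon_ku^{(k)},\qquad u^{(k)}\in\mathcal D_k,$$

such that, for each $k\ge1$ with $k+r_k\le n$, some $l\in(k,k+r_k]$ has $u^{(l)}\in\mathcal D_l^*$. Distinct digit sequences give distinct points, and by a union bound at least half of all sequences qualify. Also $b_k\le m(k)^{d-1}(1+C/k^2)$. Hence

$$\#Z\ge\tfrac12\prod_{k\le n}m(k)^{d(d-2)}\ge c\,\delta^{-d(d-2)/(d-1)}.$$

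Let $p,q\in Z$ have digits $u^{(l)},u'^{(l)}$, and suppose that $p_{-i}\ne q_{-i}$. Let $k$ be the first level at which the digits differ outside coordinate $i$. Then $|p_{-i}-q_{-i}|_\infty\le\varepsilon_{k-1}$. Define

$$w^{(0)}=0,\qquad w^{(l)}=b_lw^{(l-1)}+u'^{(l)}-u^{(l)},$$

so that $\varepsilon_lw^{(l)}$ is the contribution of the first $l$ levels to $q-p$. By Lemma 7(a) and induction, $[w^{(l)}]_i\ge1$ for all $l\ge k$. In particular $[p-q]_i\ge\delta$.

We claim that also $[p-q]_i\ge\varepsilon_{k+r_k}$. This is already proved if $k+r_k>n$. Otherwise choose $l\in(k,k+r_k]$ with $u^{(l)}\in\mathcal D_l^*$. By Lemma 7(b), $[w^{(l)}]_i\ge3$. The later levels change each coordinate of $q-p$ by less than $\varepsilon_l$. So $[p-q]_i\ge\varepsilon_l\ge\varepsilon_{k+r_k}$, as claimed.

Finally, $\log(1/\varepsilon_k)\sim2(d-1)k\log k$ and $r_k=o(k)$. Since $\alpha>1$, it follows that $\varepsilon_{k+r_k}\ge c\,\varepsilon_{k-1}^\alpha$ for all $k$. □

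We can now prove our second main result.

**Theorem 9.** *Let $d\ge2$ and $0\le\beta<1$, and let $a_n>0$ satisfy $a_n=o(n^{-\gamma_\beta})$. There is a region $R\subseteq\mathbf R^d$ of class $C^\beta$ such that, for the uniform distribution on $R$ and either scan,*

$$\limsup_{n\to\infty}\frac{\|K^n(x,\cdot)-\pi\|}{a_n}=\infty\qquad\text{for almost every }x\in R.$$

*If $a_n=o(n^{-\gamma_0})$, there is also a star-shaped region with this property.*

**Proof.** Let $\alpha=1/\beta$ if $\beta>0$, and $\alpha=2$ if $\beta=0$. The construction uses widths $\delta_1,\delta_2,\dots$, which will be chosen to decrease very rapidly. All constants are independent of this choice.

*The tips.* If $d\ge3$, let

$$Z_j=2^{-j}\Big(\frac{(1,2,\dots,d)}{64d}+\frac{Z}{400d}\Big),\qquad\delta_j=\frac{2^{-j}\delta}{400d},$$

where $(Z,\delta)$ comes from Lemma 8 and depends on $j$. If $d=2$, let every $Z_j$ be $\{0\}$, with $\delta_j$ arbitrary. In both cases $Z_\infty=\bigcup_jZ_j\subseteq[0,1/32]^d$, and

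$$\#Z_j\ge c(j)\,\delta_j^{-d(d-2)/(d-1)}\tag{10}$$

for some $c(j)>0$. Moreover, there is $c_1>0$ such that, for $p\in Z_j$, $q\in Z_\infty$ and every $i$,

$$\text{either }\ q\in Z_j\text{ and }p_{-i}=q_{-i},\quad\text{or }\ [p-q]_i\ge\max\{\delta_j,\ c_1|p_{-i}-q_{-i}|_\infty^\alpha\}.\tag{11}$$

For $d=2$ this is trivial. For $d\ge3$ and $q\in Z_j$, it follows from Lemma 8 by scaling. For $q\in Z_{j'}$ with $j'\ne j$, put $k=\min(j,j')$. Then $[p-q]_i\ge2^{-k}/(400d)$ and $|p-q|_\infty\le2^{-k}$, which again gives (11).

*The region.* Fix $\kappa\le1/32$ with $0<2\kappa<4^{-\alpha}c_1$. We need lengths $t_j\le8^{-j-1}$ and a continuous strictly increasing function $\eta$ on $[0,1]$ such that

$$0\le\eta(s)\le\kappa s^\alpha,\qquad c\delta_j\le\eta(t_j)\le\eta(4t_j)\le\delta_j/4.\tag{12}$$

If $\beta>0$, take $\eta(s)=\kappa s^\alpha$ and $t_j=\delta_j^\beta/4$. If $\beta=0$, take $t_j=8^{-j-1}$ and interpolate linearly between the values $\eta(t_j)=\delta_j/8$, $\eta(4t_j)=\delta_j/4$ and $\eta(1)=\delta_1$, with $\eta(0)=0$. Both choices are valid when the $\delta_j$ are small enough and decrease rapidly enough.

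Let $R=R_0\cup\bigcup_{p\in Z_\infty}S(p)$, where

$$R_0=\{x:\ [x]<\tfrac18,\ \tfrac12<\bar x<1\},\qquad S(p)=\{x:\ \bar p<\bar x<1,\ [x-p]<\eta(\bar x-\bar p)\}.$$

Each spike $S(p)$ lies in $\{[x]<1/16\}$ and meets $R_0$. So $R$ is a region, with volume between two constants.

Let $\omega=\eta^{-1}$, extended by the value $1$ beyond $\eta(1)$. Then $R=\{[x]<1/8,\ \varphi(x)<\bar x<1\}$, where

$$\varphi(x)=\min\Big\{\tfrac12,\ \inf_{p\in Z_\infty}\big(\bar p+\omega([x-p])\big)\Big\}.$$

This function is constant in the direction $\mathbf e$. It is an infimum of functions with a common modulus of continuity, so it is continuous, and it is $\beta$-Hölder if $\beta>0$. Near boundary points with $[x]=1/8$ or $\bar x=1$, the region agrees with the convex polytope $R_0$. Hence $R$ is of class $C^\beta$.

*Moves near a tip.* Fix $j$, and write $t=t_j$ and $\delta=\delta_j$. For $x\in S(p)$, call $s=\bar x-\bar p$ its *height* in that spike. Note that $|x-p-s\mathbf e|_\infty\le[x-p]<\eta(s)$.

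Let $p\in Z_j$, let $x\in S(p)$ have height $s\le2t$, and let $x'\in R$ lie on the $i$-line through $x$. All coordinates of $x$ are less than $3/8$, while all coordinates of a point of $R_0$ exceed $3/8$. So $x'\notin R_0$. Let $S(q)$ be any spike containing $x'$, at height $s'$. Since $x_{-i}=x'_{-i}$,

$$[p-q]_i\le\eta(s)+\eta(s'),\qquad|p_{-i}-q_{-i}|_\infty\ge|s'-s|-\eta(s)-\eta(s').\tag{13}$$

If $s'>4t$, then (13) gives $|p_{-i}-q_{-i}|_\infty\ge s'/4$ and $[p-q]_i\le2\kappa s'^\alpha$. This contradicts (11) and the choice of $\kappa$. So $s'\le4t$, and then $[p-q]_i\le\delta/2$. By (11) and (13),

$$q\in Z_j,\qquad p_{-i}=q_{-i},\qquad|s'-s|\le\delta/2.\tag{14}$$

Taking $x'=x$ and two different values of $i$ shows in particular that $x$ lies in only one spike.

*A slowly changing function.* Define $f_j=1-s/(2t)$ at points of height $s\le2t$ in spikes with tips in $Z_j$, and $f_j=0$ elsewhere. Let $\Sigma_j$ be the set of points of height at most $4t$ in these spikes. By (12),

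$$\pi(\Sigma_j)\le C\,\#Z_j\,t\delta^{d-1}\le C'\pi(f_j).\tag{15}$$

If a coordinate line meets $\{f_j>0\}$, then its intersection with $R$ lies in $\Sigma_j$, and by (14) the oscillation of $f_j$ on it is at most $\delta/t$. Therefore

$$\|f_j-P_if_j\|_2^2\le(\delta/t)^2\pi(\Sigma_j),\qquad1\le i\le d.\tag{16}$$

For any $f,g\in L^2(\pi)$, orthogonality gives $\|P_ig-f\|_2^2\le\|g-f\|_2^2+\|P_if-f\|_2^2$. Now $K^n$ is an average of products of at most $dn$ projections $P_i$. So by induction and convexity,

$$\|K^nf_j-f_j\|_2^2\le dn(\delta/t)^2\pi(\Sigma_j).$$

We may assume that $t/\delta\ge j^2$. Put $n_j=\lceil j^{-4}(t/\delta)^2\rceil$. By stationarity, Cauchy–Schwarz and (15),

$$\int_{R\setminus\Sigma_j}K^{n_j}f_j\,d\pi=\int_{\Sigma_j}(f_j-K^{n_j}f_j)\,d\pi\le Cj^{-2}\pi(f_j).$$

Also $\pi(\Sigma_j)\le C2^{-j}$, because $\Sigma_j$ lies within distance $C2^{-j}$ of the origin. By Markov's inequality and the Borel–Cantelli lemma, almost every $x$ satisfies $K^{n_j}f_j(x)\le\pi(f_j)/2$ for all large $j$. For such $x$ and $j$,

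$$\|K^{n_j}(x,\cdot)-\pi\|\ge\tfrac12\pi(f_j).$$

By (10), (15) and the definitions of $t_j$ and $n_j$,

$$\pi(f_j)\ge c\,c(j)\,t_j\delta_j^{1/(d-1)}\ge c'(j)\,n_j^{-\gamma_\beta},$$

where $c'(j)>0$ does not depend on the widths. For fixed $j$ we have $n_j\to\infty$ as $\delta_j\to0$. Since $a_n=o(n^{-\gamma_\beta})$, we can therefore choose the $\delta_j$ successively so that $n_j$ increases and

$$\pi(f_j)\ge j\,a_{n_j}.\tag{17}$$

This proves the first assertion.

For the second, take $\beta=0$ and let $\Phi(x)=(e^{-x_1},\dots,e^{-x_d})$. Put $R'=\Phi(R)\cup(-\frac12,\frac12)^d$. If $x\in R$ and $u\ge0$, then either $x+u\mathbf e\in R$ or all its coordinates exceed $7/8>\log2$. So $R'$ is star-shaped about the origin.

The map $\Phi$ sends coordinate lines into coordinate lines, and its Jacobian is bounded above and away from zero in absolute value on $R$. Coordinate lines through $\Phi(\{f_j>0\})$ miss the added cube, since $e^{-3/8}>1/2$. So (15) and (16) hold on $R'$ for $f_j\circ\Phi^{-1}$, extended by zero, and $\Phi(\Sigma_j)$. The rest of the proof is unchanged. □

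We finish with a consequence for Monte Carlo estimation.

**Corollary 10.** *Let $\beta_*=(2d-3)/(3d-3)$. Let $(X^{(k)})$ be the stationary Gibbs sampler for the uniform distribution on a region $R\subseteq\mathbf R^d$, and put*

$$Y_n(g)=n^{-1/2}\sum_{k<n}\big(g(X^{(k)})-\pi g\big).$$

(a) *If $R$ is of class $C^\beta$ with $\beta_*<\beta<1$, then for either scan and every bounded Borel function $g$, $\operatorname{Var}Y_n(g)$ has a finite limit and $Y_n(g)$ converges in law to a (possibly degenerate) normal distribution.*

(b) *If $0\le\beta<\beta_*$, there is a region of class $C^\beta$ on which the random-scan sampler has $\operatorname{Var}Y_n(g)\to\infty$ for the linear function $g(x)=\bar x$.*

**Proof.** The exponent $\gamma_\beta$ increases with $\beta$ and equals $1$ at $\beta_*$.

In case (a), the strong mixing coefficients of the chain are at most $\rho_n$, so they are summable by Theorem 5. The conclusion holds for every bounded stationary sequence with summable strong mixing coefficients [Ibragimov and Linnik (1971), Theorem 18.5.4].

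In case (b), use the region of Theorem 9 with $a_n=1/n$. There $|R\setminus R_0|\le|R_0|/2$, so $\pi g\ge\frac23\cdot\frac34=\frac12$. On $\{f_j>0\}$ we have $g\le1/4$. Thus $g_0=g-\pi g$ satisfies $|\langle g_0,f_j\rangle|\ge\pi(f_j)/4$.

The operator $P$ is self-adjoint with spectrum in $[0,1]$. By the spectral theorem, Cauchy–Schwarz and (15)–(17),

$$\sum_{k\ge0}\langle g_0,P^kg_0\rangle\ge\frac{\langle g_0,f_j\rangle^2}{\mathcal E(f_j)}\ge c\,(t_j/\delta_j)^2\pi(f_j)\ge c\,n_j\pi(f_j)\ge cj$$

for every $j$. So the autocovariances, which are nonnegative, have infinite sum. It follows that $\operatorname{Var}Y_n(g)\to\infty$. □

**Remark.** The corollary does not decide the endpoint $\beta=\beta_*$.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2026). Weak Poincaré inequalities for Markov chains: theory and applications. *Ann. Appl. Probab.* **36**.

Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

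Bélisle, C. (1998). Slow convergence of the Gibbs sampler. *Canad. J. Statist.* **26** 629–641.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

Kook, Y. and Vempala, S. S. (2026). Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

Laddha, A. and Vempala, S. S. (2023). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Discrete Comput. Geom.* **70** 406–425.

Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55** 961–962.

Narayanan, H. and Srivastava, P. (2022). On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.* **31** 320–332.

Nečas, J. (1966). Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives. In *Équations aux dérivées partielles* 102–128. Presses Univ. Montréal.

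Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators.* Cambridge Univ. Press.

Roberts, G. O. and Rosenthal, J. S. (1998). On convergence rates of Gibbs samplers for uniform distributions. *Ann. Appl. Probab.* **8** 1291–1302.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.
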